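\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\def\rr{\mathbb R}
\def\cc{\mathbb C}
\def\nn{\mathbb N}
\def\zz{\mathbb Z}
\def\xin{X^{\mathrm{in}}}
\def\rea{\mathcal R}
\def\nuopt{\nu_{\rm opt}}
\def\eps{\varepsilon}
\def\norm#1{\|#1\|}
\def\Idd{\operatorname{Id}}
\def\dist{\operatorname{dist}}
\def\val{\operatorname{val}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\begin{document}
\title{Quadratic Maximization over the Reachable Values of a Stable Affine System:\\ Skipping almost all the ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We maximize a quadratic function over the reachable values of a stable discrete-time affine system. The known exact methods compute a stopping rank $K$ and solve one quadratic program for each rank up to $K$. This rank grows like $1/(1-\rho)$, where $\rho$ is the spectral radius. We show that almost all these programs can be skipped. Let $m$ be the number of conjugate pairs of non-real eigenvalues. First, for a fixed dimension and number of constraints, the exact optimum is found with $O(K^{m/(m+1)})$ programs, for every stable matrix and every quadratic objective. Second, for a convex objective in fixed dimension, the cost of an exact solution is polylogarithmic in $1/(1-\rho)$ for all linear terms outside a set of arbitrarily small volume. Third, a set of $O(\eps^{-(m+1)/2})$ ranks, computed from the matrix alone, solves every instance up to $\eps$ times the range of the objective. This last bound depends neither on $\rho$ nor on a condition number, and its exponent is optimal. None of the results requires a diagonalizable matrix.
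\end{abstract}

\section{Introduction}
\subsection{Motivation}
Many safety properties of a numerical loop or of a closed-loop controller say that a quadratic function of the state stays below a threshold. To check one, we compute the peak of this function along all the trajectories. For a stable system, the usual approach is to bound the time of the peak and to inspect every earlier step. This is expensive when the system is lightly damped or finely sampled, because the peak can then occur very late. No better bound on its time can remove that cost. We therefore look for methods that certify the peak without visiting the steps before it.

\subsection{Context}
Let $A$ be a real $d\times d$ matrix with spectral radius $\rho<1$, let $b\in\rr^d$ and let $\xin$ be a non-empty polytope. We write $\rea$ for the set of all states of the system $x_{k+1}=Ax_k+b$, $x_0\in\xin$. Given a symmetric matrix $Q$ and a vector $q$, the problem is
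\begin{equation}\label{pb}
\nuopt=\sup_{x\in\rea}f(x),\qquad f(x)=x^\intercal Qx+q^\intercal x .
\end{equation}
A translation reduces it to $b=0$ (Subsection~\ref{affine}), which we assume until then. We have
\[
\nuopt=\sup_{k\in\nn}\nu_k,\qquad \nu_k=\max_{x\in\xin}f(A^kx).
\]
Each $\nu_k$ is the value of a quadratic program. As $\nu_k\to0$, we have $\nuopt\geq0$. We call $K$ a \emph{stopping rank} if $\nuopt=\max_{k\leq K}\nu_k$.

Our starting point is the main theorem of Adj\'e~\cite[Theorem~1]{adje}. Suppose that $A$ is diagonalizable, that the largest eigenvalue of $Q$ is not zero and that $\nu_j>0$. The theorem gives an explicit $c_j>0$, which depends on $\nu_j$ and on the data written in an eigenbasis, such that $\nu_k\leq\nu_j$ whenever
\[
k\geq \mathbf K^{\rm diag}_\nu(j)=\lfloor \ln c_j/\ln\rho\rfloor+1 .
\]
Thus $K=\max\{j,\mathbf K^{\rm diag}_\nu(j)\}$ is a stopping rank, and $K+1$ programs solve Problem~\eqref{pb}. This number can be exponential in the bit size of the data, already for $d=2$. It is the number that we reduce.

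\subsection{Related works}
Adj\'e also obtains stopping ranks from Lyapunov functions, which covers non-diagonalizable matrices~\cite{adjeL}, and for general sequences and nonlinear systems~\cite{adjeS,adjeKL}. These methods compare all the terms up to the stopping rank. The use of integer programming solvers below that rank is mentioned as future work in~\cite{adjeS}. Ahmadi and G\"unl\"uk~\cite{AG} truncate time in a related problem with invariance constraints. Occupation measures give upper bounds on peaks~\cite{MHS}.

For the particular peak $\sup_k\norm{A^k}_2$, Li and Zhou~\cite{LZ} compute in polynomial time an upper bound within a factor $(1+\eps)\sqrt d$. They prove that the exponent $1/2$ cannot be lowered unless $\mathrm P=\mathrm{NP}$. We obtain the factor $1+\eps$ in every dimension when $m$ is bounded. Bacik, Ouaknine and Worrell~\cite{BOW} search an exponentially long interval for a zero of a recurrence of fixed order in randomized polynomial time. Their method is $p$-adic and does not compare the sizes of terms. Deciding whether $\nuopt>0$ contains the Positivity Problem, whose decidability for simple recurrences was recently announced~\cite{pos1,pos2}. We do not use those results.

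Several of our tools are classical. The sign counting in Proposition~\ref{signs} rests on the generalized Rolle theorem of P\'olya~\cite{polya}, developed for difference equations by Hartman~\cite{hartman}. Dilated Blaschke products, which appear in Proposition~\ref{diff}, are a standard way to bound functions of matrices~\cite{nik}. The theory of $\eps$-kernels~\cite{AHV} already implies that an approximating set of ranks exists with size bounded independently of $\rho$. Applied to our problem, it gives an exponent of order $d^2$, and its algorithms read all the points. It is also known that second-order bounds limit the growth of a branch-and-bound tree near a nondegenerate optimum~\cite{DK}, and that a generic linear term makes an optimum nondegenerate~\cite{DIL}. Theorem~\ref{generic} combines these two ideas into a smoothed analysis in the sense of~\cite{ST}; see~\cite{CC} for such analyses of continuous methods.

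\subsection{Contributions and outline of the paper}
Throughout, $m\leq d/2$ is the number of distinct eigenvalues of $A$ with positive imaginary part, and $2\pi\theta_1,\dots,2\pi\theta_m$ are their arguments. The table shows how the number of ranks to evaluate depends on $K$, $\rho$ and $\eps$. The theorems give the dependence on the other data.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|l|}
\hline
 & Stable matrix & Objective & Answer & Ranks evaluated\\
\hline
\cite{adje} & diagonalizable & convex or strictly concave & exact & $K+1$\\
Theorem~\ref{exact} & any & any & exact & $O(K^{m/(m+1)})$\\
Theorem~\ref{universal} & any & any & $\eps\times$range & $O(\eps^{-(m+1)/2})$\\
Theorem~\ref{generic} & any & convex, most $q$ & exact & $O(\log^{m+2}\frac{2}{1-\rho})$\\
\hline
\end{tabular}
\end{center}

In each case we also bound the work needed to find the ranks. As in~\cite{adje}, an exact solution of Problem~\eqref{pb} needs $\nuopt>0$, and the spectral decomposition of $A$ is taken as given. For exact results we count \emph{operations} on real numbers at unit cost: arithmetic, comparisons, square roots and integer parts. Theorem~\ref{universal} needs no positive term, and its running time is measured in bit operations.

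Section~\ref{sequences} studies scalar recurrences. Section~\ref{main} applies this study to Problem~\eqref{pb} and proves the three theorems. Section~\ref{examples} gives two examples and Section~\ref{conclusion} concludes.

\section{On the signs and the second differences of linear recurrences}\label{sequences}
Let $T$ be the shift, $(Tu)_k=u_{k+1}$. We say that a real sequence $u$ has \emph{roots} $\mu_1,\dots,\mu_D$ if the polynomial $P(z)=\prod_i(z-\mu_i)$ is real and $P(T)u=0$. The list may have repetitions and need not be minimal. For $\mu\in\cc$ we put $\delta(\mu)=1-|\mu|$ and $\omega(\mu)=\mu/|\mu|$, with $\omega(0)=1$. Signs take the values $-1$, $0$ and $1$.

A recurrence whose roots turn slowly changes sign only a few times, and the changes are easy to find.

\begin{proposition}\label{signs}
Let $N\geq1$ and let $u$ have non-zero roots $\mu_1,\dots,\mu_D$ with $|\arg\mu_i|\leq\pi/(4N)$. Then $\{0,\dots,N-1\}$ splits into at most $3^D$ intervals on each of which $u$ has constant sign. They can be computed from the roots and $u_0,\dots,u_{D-1}$ in $O_D(\log^2(2N))$ operations.
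\end{proposition}
\begin{proof}
Suppose that $a_n>0$ and that $y_n/a_n$ is monotone on an interval. Then bisection splits this interval into at most three intervals on which $y$ has constant sign. We use this in an induction on $D$. For $D=0$, we have $u=0$. Otherwise let $\mu=\mu_D$.

If $\mu$ is real, it is positive. The sequence $z_n=u_{n+1}-\mu u_n$ has $D-1$ roots, and $u_n/\mu^n$ is monotone on each interval where $z$ has constant sign.

If $\mu$ is not real, the sequence $z_n=u_{n+2}-2\operatorname{Re}(\mu)u_{n+1}+|\mu|^2u_n$ has $D-2$ roots. Put $w_n=\operatorname{Re}(\mu^n)$, which is positive for $n\leq N$, and $y_n=w_nu_{n+1}-w_{n+1}u_n$. From $w_{n+2}+|\mu|^2w_n=2\operatorname{Re}(\mu)w_{n+1}$ we get
\[
\frac{y_{n+1}}{|\mu|^{2n+2}}-\frac{y_n}{|\mu|^{2n}}=\frac{w_{n+1}z_n}{|\mu|^{2n+2}},
\qquad
\frac{u_{n+1}}{w_{n+1}}-\frac{u_n}{w_n}=\frac{y_n}{w_nw_{n+1}} .
\]
Each interval for $z$ thus gives at most three intervals for $y$, and at most nine for $u$.

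In total there are $O_D(1)$ bisections. Each term that they inspect costs $O_D(\log(2N))$ operations, by repeated squaring of a companion matrix.
\end{proof}

For $k,v\in\nn$, let $\Delta_v^2u_k=u_k-2u_{k+v}+u_{k+2v}$. The loss at a rank that \emph{precedes} a maximizer is controlled by this second difference. For this reason we will always represent a set of ranks by its least element.

\begin{lemma}\label{mirror}
If $u_{k+v}=\sup_nu_n$, then $u_k\geq\sup_nu_n+\Delta_v^2u_k$.
\end{lemma}
\begin{proof}
We have $u_k=u_{k+v}+(u_{k+v}-u_{k+2v})+\Delta_v^2u_k$, and the middle term is non-negative.
\end{proof}

We next bound second differences in terms of $\norm u_\infty$. Expanding $u$ in powers of its roots would not do, since the coefficients blow up when roots approach each other.

\begin{proposition}\label{diff}
Let $u$ have roots $\mu_1,\dots,\mu_D$ in the open unit disc. Put $\delta_i=\delta(\mu_i)$ and $\omega_i=\omega(\mu_i)$. For all $k,v\in\nn$:
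\begin{enumerate}
\item $|u_k|\leq20D^{5/2}\norm u_\infty\max_i e^{-\delta_ik/(8D)}$;
\item $|\Delta_v^2u_k|\leq20D^{5/2}\norm u_\infty\max_i\left(|1-\omega_i^v|+e^{-\delta_ik/(16D)}\min\{2,9D\delta_iv\}\right)^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume $\norm u_\infty=1$. The series $U(z)=\sum_nu_nz^{-n-1}$ defines a rational function with denominator $\prod_i(z-\mu_i)$. Put $b_i(z)=(z-\mu_i)/(1-\bar\mu_iz)$ and $B=\prod_ib_i$.

\emph{A bound on $BU$.} For $0<r<1$, the function
\[
F(w)=\frac1r\,U\!\left(\frac wr\right)\prod_i\frac{w-r\mu_i}{1-r\bar\mu_iw}
\]
is holomorphic near the closed unit disc. On the unit circle the product has modulus one, so the mean of $|F|^2$ is $\sum_nr^{2n}u_n^2\leq1/(1-r^2)$. The Cauchy--Schwarz inequality, applied to the Taylor series of $F$, gives $|F(w)|^2\leq(1-r^2)^{-1}(1-|w|^2)^{-1}$ for $|w|<1$.

Fix $|z|<1$ and choose $r$ with $1-r^2=(1-|z|)/(2D)$. Then $|F(rz)|\leq\sqrt{2D}/(1-|z|)$, and
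\[
F(rz)=r^{D-1}U(z)\prod_i\frac{z-\mu_i}{1-r^2\bar\mu_iz}.
\]
We have $r^{2D}\geq(1-\frac1{2D})^D\geq\frac12$. Since $|1-\bar\mu_iz|\geq1-|z|$, we also have $|1-r^2\bar\mu_iz|\leq(1+\frac1{2D})|1-\bar\mu_iz|$. Therefore
\begin{equation}\label{BU}
|B(z)U(z)|\leq\frac{2\sqrt{eD}}{1-|z|}.
\end{equation}

\emph{A contour integral.} Let $t^2=1-\frac1{2D}$. Let $\Omega_i=\{|b_i|\leq t\}$, a closed disc inside the open unit disc, and let $\Omega=\bigcup_i\Omega_i$. On $\partial\Omega$ we have $|B|^2\geq t^{2D}\geq\frac12$, so~\eqref{BU} gives $|U(z)|\leq10\sqrt D/(1-|z|^2)$. The length element $|dz|/(1-|z|^2)$ is invariant under $b_i$. Its integral over $\partial\Omega_i$ is thus $2\pi t/(1-t^2)\leq4\pi D$. All the poles of $U$ are interior to $\Omega$. Hence, for every polynomial $g(z)=\sum_ng_nz^n$,
\begin{equation}\label{contour}
\Big|\sum_ng_nu_n\Big|=\frac1{2\pi}\Big|\int_{\partial\Omega}g(z)U(z)\,dz\Big|\leq20D^{5/2}\max_\Omega|g| .
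\end{equation}

\emph{The position of $\Omega_i$.} We have $1-|b_i(z)|^2=(1-|\mu_i|^2)(1-|z|^2)/|1-\bar\mu_iz|^2$. So every $z\in\Omega_i$ satisfies $|1-\bar\mu_iz|^2\leq8D\delta_i(1-|z|)$. As $|1-\bar\mu_iz|\geq\max\{\delta_i,1-|z|\}$, it follows that $1-|z|\geq\delta_i/(8D)$ and $|z-\mu_i|\leq|1-\bar\mu_iz|\leq8D\delta_i$. Consequently $|z-\omega_i|\leq9D\delta_i$, and
\[
|z|^k\leq e^{-\delta_ik/(8D)},\qquad |1-z^v|\leq|1-\omega_i^v|+\min\{2,9D\delta_iv\}.
\]
The two statements follow from~\eqref{contour} with $g=z^k$ and $g=z^k(1-z^v)^2$.
\end{proof}

\section{Maximization over the reachable values from few ranks}\label{main}
Our only standing assumption is the following.
\begin{assumption}
The spectral radius $\rho$ of $A$ is less than one.
\end{assumption}

\subsection{An exact solution from a sublinear number of ranks}
We cut $\{0,\dots,K\}$ into long arithmetic progressions along which no eigenvalue has time to turn.

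\begin{theorem}\label{exact}
Let $\xin$ be given by $J$ linear inequalities, let $Q$ be any symmetric matrix and let $K\geq2$. In $O(K^{m/(m+1)}\log^2K)$ operations, one can compute a set $S\subseteq\{0,\dots,K\}$ such that
\[
|S|=O\big(K^{m/(m+1)}\big)\qquad\text{and}\qquad\max_{k\in S}\nu_k=\max_{0\leq k\leq K}\nu_k .
\]
The implied constants depend only on $d$ and $J$.
\end{theorem}
\begin{proof}
For $d\times d$ matrices $M$ and $M'$, consider the statement
\[
\exists x'\in\xin\ \ \forall x\in\xin:\quad f(M'x')>f(Mx).
\]
By the Tarski--Seidenberg theorem~\cite{BPR}, its truth is determined by the signs of finitely many integer polynomials $P_1,\dots,P_h$ in the entries of $M$, $M'$, $Q$, $q$ and the coefficients of the inequalities. These polynomials are computable and depend only on $d$ and $J$. Let $r\geq1$ bound their degrees. We substitute the data and write them $P_l(M,M')$.

Let $N=\lceil K^{1/(m+1)}\rceil$. By Dirichlet's theorem on simultaneous approximation, applied to the numbers $2\theta_j$, there is an even integer $v$ with
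\[
2\leq v\leq2(8rN)^m,\qquad \dist(v\theta_j,\zz)\leq\frac1{8rN}\quad(1\leq j\leq m).
\]
We find it by trial in $O(N^m)$ operations. Every non-zero eigenvalue $\lambda$ of $A$ then satisfies $|\arg\lambda^v|\leq\pi/(4rN)$. For negative eigenvalues this holds because $v$ is even.

Put the ranks $k<d$, $k\leq K$, in $S$. Partition the remaining ranks into at most $K/N+v=O(K^{m/(m+1)})$ progressions of step $v$, each with at most $N$ terms. Fix one of them, with first term $k\geq d$. By the Jordan decomposition, each entry of $A^{k+nv}$ is a linear combination of the sequences $n^a(\lambda^v)^n$ with $a<d$ and $\lambda\neq0$. Hence
\[
n\mapsto P_l\big(A^{k+nv},A^{k+(n+1)v}\big)
\]
is annihilated by $\prod_\mu(T-\mu)^{rd}$, where $\mu$ runs over the distinct products of at most $r$ of the non-zero numbers $\lambda^v$, the empty product included. This polynomial is real and has degree $O(1)$. Its roots are non-zero and satisfy $|\arg\mu|\leq\pi/(4N)$. The initial terms of the sequence cost $O(\log K)$ operations.

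Apply Proposition~\ref{signs} for each $l$ and take the common refinement of the partitions. In $O(\log^2K)$ operations, this splits the progression into $O(1)$ pieces on each of which the truth of $\nu_{k+(n+1)v}>\nu_{k+nv}$ is constant. The sequence $\nu$ is monotone along each piece, so it suffices to put the two ends of each piece in $S$.
\end{proof}

When $K$ is a stopping rank, the programs indexed by $S$ solve Problem~\eqref{pb} exactly. For a real spectrum, their number is bounded independently of $K$.

The algorithm of~\cite{adje} lowers its stopping rank whenever it meets a better term. We also gain against its final count. Call \emph{stopping rule} a map that sends each positive term $t$ of $\nu$ to an integer $\kappa(t)$ such that $\nu_k\leq t$ for all $k\geq\kappa(t)$. The formula $\mathbf K^{\rm diag}_\nu$ is one, and Subsection~\ref{algo} gives one for every stable matrix.

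\begin{corollary}\label{doubling}
Suppose $\nuopt>0$. Let $k_{\rm opt}$ be the least maximizer of $\nu$, let $\kappa$ be a stopping rule, and put $\mathbf K=\max\{2,k_{\rm opt},\kappa(\nuopt)\}$. Without knowing $\mathbf K$ or a positive term, one can solve Problem~\eqref{pb} exactly with $O(\mathbf K^{m/(m+1)}+\log\mathbf K)$ quadratic programs, $O(\log\mathbf K)$ calls to $\kappa$ and $O(\mathbf K^{m/(m+1)}\log^3\mathbf K)$ further operations.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{exact} for $K=2,4,8,\dots$ until $t=\max_{k\leq K}\nu_k$ satisfies $t>0$ and $\kappa(t)\leq K$. Then $t=\nuopt$. The test succeeds at the latest for the first $K\geq\mathbf K$, and we sum the costs.
\end{proof}

\subsection{About the least rank of a box}
The next two methods group the ranks at which the eigenvalues have nearly the same phases. Write $\{t\}$ for the fractional part of $t$. Given real numbers $\alpha_1,\dots,\alpha_m$, a \emph{box} is a set
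\[
\big\{k\in\nn:\ a\leq k\leq a',\ \ k\equiv p\ (\mathrm{mod}\ 2),\ \ \lfloor M_j\{k\alpha_j\}\rfloor=l_j\ \text{ for }1\leq j\leq m\big\},
\]
where $a,a',p$ and $0\leq l_j<M_j$ are integers. We use Lenstra's theorem~\cite{lenstra}: for a fixed number of variables, one can decide in polynomial time whether a rational system of linear inequalities has an integer solution.

\begin{lemma}\label{box}
Fix $m$. One can decide whether a box is empty, and otherwise find its least element:
\begin{enumerate}
\item in polynomial time, if the $\alpha_j$ are rational;
\item in $(\log Z)^{O(1)}$ operations, if $\alpha_j\in[0,1]$ are real and $Z\geq2$ is an integer bounding $a'$ and the $M_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{1.} Write $k=2z_0+p$. The $j$-th condition says that $l_j\leq M_j(k\alpha_j-z_j)<l_j+1$ for some $z_j\in\zz$. After clearing denominators, this is an integer linear program in $m+1$ variables. We find the least $k$ by bisection.

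\emph{2.} Replace $\alpha_j$ by the largest fraction $\tilde\alpha_j\leq\alpha_j$ with denominator at most $Z^2$. The continued fraction algorithm finds it in $O(\log Z)$ operations. For $1\leq k\leq a'$ we have $\lfloor M_jk\alpha_j\rfloor/(M_jk)\leq\tilde\alpha_j\leq\alpha_j$, so $\lfloor M_jk\alpha_j\rfloor=\lfloor M_jk\tilde\alpha_j\rfloor$. The residue of this integer modulo $M_j$ is $\lfloor M_j\{k\alpha_j\}\rfloor$. Hence the box is unchanged, and the first statement applies.
\end{proof}

\subsection{One set of ranks for all objectives}
In this subsection $\xin$ may be any non-empty compact set. Let $W=\sup_\rea|f|$. Since $0$ is in the closure of $\rea$, we have $W\leq\sup_\rea f-\inf_\rea f$. If $f\geq0$ on $\rea$, for instance if $Q\succeq0$ and $q=0$, then $W=\nuopt$.

\begin{theorem}\label{universal}
There is an absolute constant $c$ such that, for every stable $A$ and every $\eps\in(0,1)$, some set $S\subset\nn$ has the following properties.
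\begin{enumerate}
\item $|S|\leq d^5\,(c\,d^5/\eps)^{(m+1)/2}$.
\item For all $\xin$, $Q$ and $q$,
\begin{equation}\label{approx}
\max_{k\in S}\nu_k\geq\nuopt-\eps W .
\end{equation}
\item For rational $A$ and fixed $m$, the set $S$ is computable in time polynomial in $1/\eps$ and the bit size of $A$. The dimension $d$ need not be fixed.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$ with multiplicity. Put $D=d+d^2$ and $n=\lceil12000\,D^{5/4}\eps^{-1/2}\rceil$. Choose rationals $a_i$ and define
\[
\frac{\delta(\lambda_i)}{64D}\leq a_i\leq\frac{\delta(\lambda_i)}{32D},\qquad c_i(k)=\frac1{1+a_ik},\qquad H=\Big\lceil\frac n{\min_ia_i}\Big\rceil .
\]
Choose rationals $\alpha_j$ with $|\alpha_j-\theta_j|\leq1/(nH)$. Put two ranks below $H$ in the same \emph{class} if they have the same parity, the same values $\lfloor D^2nc_i(k)\rfloor$ for $i\leq d$, and the same values $\lfloor n\{k\alpha_j\}\rfloor$ for $j\leq m$. Let $S$ consist of $H$ and of the least element of each class.

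\emph{1.} Each function $\lfloor D^2nc_i(k)\rfloor$ is monotone and changes at most $D^2n$ times. So they are all constant on each of at most $1+dD^2n$ intervals. Thus $|S|\leq1+2n^m(1+dD^2n)\leq20d^5n^{m+1}$, and $n^2=O(d^5/\eps)$.

\emph{2.} Let $x\in\xin$ and $u_k=f(A^kx)$. Then $\norm u_\infty\leq W$. By the Cayley--Hamilton theorem for $A\oplus(A\otimes A)$, the sequence $u$ has as roots the $D$ numbers $\lambda_i$ and $\lambda_i\lambda_j$. Consider a root $\mu=\lambda_i$, or $\mu=\lambda_i\lambda_j$ with $|\lambda_i|\leq|\lambda_j|$. Then $\delta=\delta(\mu)$ lies between $\delta(\lambda_i)$ and $2\delta(\lambda_i)$, so $32Da_i\leq\delta\leq128Da_i$. In particular
\[
e^{-\delta k/(16D)}\leq e^{-2a_ik}\leq c_i(k)^2 .
\]
For $k\geq H$, the first statement of Proposition~\ref{diff} gives $|u_k|\leq20D^{5/2}Wn^{-4}\leq\eps W/2$. Hence $|\nu_k|\leq\eps W/2$ for these ranks. If $\nu$ has no maximizer below $H$, then $\nuopt\leq\eps W/2\leq\nu_H+\eps W$, which proves~\eqref{approx}.

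Otherwise choose $k^*<H$ and $x$ with $u_{k^*}=\nuopt$. Let $k\in S$ be the least element of the class of $k^*$, and let $v=k^*-k$. Then $v$ is even and $\dist(v\theta_j,\zz)\leq2/n$. So $|1-\omega(\mu)^v|\leq8\pi/n$ for every root $\mu$. Moreover,
\[
\frac1{D^2n}\geq c_i(k)-c_i(k+v)\geq c_i(k)^2\frac{a_iv}{1+a_iv}\geq\frac12c_i(k)^2\min\{1,a_iv\}.
\]
It follows that
\[
e^{-\delta k/(16D)}\min\{2,9D\delta v\}\leq1152D^2c_i(k)^2\min\{1,a_iv\}\leq\frac{2304}n .
\]
The second statement of Proposition~\ref{diff} gives $|\Delta_v^2u_k|\leq20D^{5/2}W(2330/n)^2\leq\eps W$. By Lemma~\ref{mirror}, $\nu_k\geq u_k\geq\nuopt-\eps W$.

\emph{3.} The non-zero eigenvalues of a rational matrix of bit size $s$ have modulus at least $2^{-s^{O(1)}}$. This applies to the non-zero $\lambda_i$ and to the numbers $1-|\lambda_i|^2$, which are eigenvalues of $\Idd-A\otimes A$. Polynomial-time root isolation~\cite{BPR} therefore provides the $a_i$, $H$ and the $\alpha_j$. The ends of the intervals are found by bisection. Each class is a box, and we conclude with Lemma~\ref{box}.
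\end{proof}

The exponent $(m+1)/2$ is optimal for sets chosen independently of the objective. This already holds under the hypotheses of~\cite{adje}.

\begin{proposition}
For every $m\geq0$ there is $c_m>0$ with the following property. For every $\eps\in(0,1)$ there is a stable diagonalizable matrix of size $2m+1$, with $m$ non-real pairs, and a singleton $\xin$, such that every $S$ satisfying~\eqref{approx} for $Q=-\Idd$ and all $q$ has at least $c_m\eps^{-(m+1)/2}$ elements.
\end{proposition}
\begin{proof}
Take $\theta_j\in(0,1/2)$ with $1,\theta_1,\dots,\theta_m$ rationally independent. On $\cc^m\times\rr$ let
\[
A=r\operatorname{diag}(e^{2\pi\mathrm i\theta_1},\dots,e^{2\pi\mathrm i\theta_m},1),\qquad x=(1,\dots,1),\qquad \xin=\{x\}.
\]
By Kronecker's theorem there is $H$ such that the phase vectors of any $H$ consecutive ranks are $\sqrt\eps$-dense in the torus $\mathbb T^m$. Choose $r\in(0,1)$ with $1-r^H\leq\sqrt\eps$. Then every point of $\Sigma=\{t(\zeta,1):\frac12\leq t\leq1,\ \zeta\in\mathbb T^m\}$ is within $O_m(\sqrt\eps)$ of $\rea$.

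For $y\in\rea$ take $q=2y$. Then $f(z)=\norm y^2-\norm{z-y}^2$, $\nuopt=\norm y^2>0$ and $W\leq3(m+1)$. By~\eqref{approx}, some $k\in S$ satisfies $\norm{A^kx-y}^2\leq3(m+1)\eps$. Hence $|S|$ balls of radius $O_m(\sqrt\eps)$ cover $\Sigma$, which is a fixed compact manifold of dimension $m+1$. Comparing volumes gives the bound.
\end{proof}

\begin{corollary}\label{norm}
Fix $m$. Given a stable rational matrix $A$ of any size and $\eps\in(0,1)$, one can compute a rank $k$ with $\norm{A^k}_2\geq(1-\eps)\sup_j\norm{A^j}_2$ in time polynomial in $1/\eps$ and the bit size of $A$.
\end{corollary}
\begin{proof}
Let $M=\sup_j\norm{A^j}_2\geq1$. Apply Theorem~\ref{universal} with accuracy $\eps/2$, with the unit ball as $\xin$, and with $f(x)=\norm x_2^2$. Then $\max_{k\in S}\norm{A^k}_2\geq(1-\eps/2)M$. It remains to evaluate these norms within $\eps/4$. Cauchy's formula on the unit circle and the inequality $\norm{B^{-1}}_2\leq\norm B_2^{d-1}/|\det B|$ give $M\leq(1+\norm A_2)^{d-1}(1-\rho)^{-d}$. So $\log M$ is polynomially bounded. Compute $A^k$ by repeated squaring with rounding. While the error is at most one, each of the $O(\log H)$ products multiplies it by at most $3M$ and adds a rounding error. Polynomially many digits therefore suffice.
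\end{proof}

By~\cite[Theorem~3.2]{LZ}, the restriction on $m$ cannot be dropped from Corollary~\ref{norm} unless $\mathrm P=\mathrm{NP}$.

\subsection{An exact algorithm of polylogarithmic cost for most convex objectives}\label{algo}
We now refine the groups of ranks step by step and discard those that cannot contain a maximizer. Here $\xin$ is a polytope given by its $V$ vertices.

\paragraph{Coordinates.}
Let $\lambda_1,\dots,\lambda_p$ be the distinct eigenvalues with non-negative imaginary part, the $m$ non-real ones first. Put $\delta_i=\delta(\lambda_i)$ and $\omega_i=\omega(\lambda_i)$. After rescaling a real Jordan basis, we have $\rr^d=E_1\times\dots\times E_p$, with $E_i=\cc^{d_i}$ for $i\leq m$ and $E_i=\rr^{d_i}$ otherwise, and $A$ acts on $E_i$ by a matrix $A_i$ with
\[
\norm{A_i-\lambda_i\Idd}\leq\delta_i/2 .
\]
For diagonalizable $A$, this is the real form of an eigenbasis. In this subsection all the data are written in these coordinates, norms are Euclidean, and $y_i$ is the component of $y$ in $E_i$.

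\begin{assumption}\label{convex}
$Q\succeq0$, the set $\xin$ lies in the unit ball, and $2\norm Q+\norm q\leq1$.
\end{assumption}

Only the first condition is a restriction. The others are obtained by rescaling the basis and the objective. We have $\norm{A_i}\leq r_i:=1-\delta_i/2$, so $\rea$ lies in the unit ball. There, $\norm{\nabla f}\leq1$ and $|f(y)|\leq\norm y$. In particular $\nuopt\leq1$, and $\kappa(t)=\lceil2\ln(1/t)/(1-\rho)\rceil$ is a stopping rule. These facts do not use $Q\succeq0$.

Since $\norm{A_i-\omega_i\Idd}\leq3\delta_i/2$, a telescoping sum gives $\norm{A_i^v-\omega_i^v\Idd}\leq3(1-r_i^v)$. Hence
\begin{equation}\label{block}
\norm{A_i^v-\omega_i^v\Idd}\,\norm z\leq3\big(\norm z-\norm{A_i^vz}\big)\qquad(z\in E_i,\ v\in\nn).
\end{equation}

\paragraph{Cells.}
Fix a vertex $x$ and a \emph{level} $\ell\in\nn$. Put
\[
\eta=2^{-\ell},\qquad \eps_\ell=169\,d\,\eta^2,\qquad s_i(k)=\norm{A_i^kx_i}^{1/2},\qquad n_i(k)=\lfloor s_i(k)/\eta\rfloor .
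\]
Let $M_i(k)\in\{1,2,4,\dots\}$ be the least power of two greater than $n_i(k)$. The functions $n_i$ are non-increasing. A \emph{window} is a maximal interval of $\nn$ on which they are all constant. The ranks of a window are grouped into \emph{cells} according to their parity and to the values $\lfloor M_i\{k\theta_i\}\rfloor$, $i\leq m$. The \emph{value} of a cell $C$ of the vertex $x$ is $\val(C)=f(A^{\min C}x)$.

When $\ell$ increases by one, $n_i$ becomes $2n_i$ or $2n_i+1$, and $M_i$ becomes $M_i$ or $2M_i$. So each cell is the union of at most $(d+1)2^m$ cells of the next level, its \emph{children}. Each vertex has at most $2(d+1)2^m$ cells of level $0$.

As $s_i(k)\leq e^{-(1-\rho)k/4}$, the last window begins no later than $\lceil4(\ell+1)/(1-\rho)\rceil$. On it, all the $n_i$ vanish, and its cells are the two parity classes. The ends of the other windows are found by bisection, and their cells are boxes with $M_i\leq2^{\ell+1}$. By Lemma~\ref{box}, we can thus list the children of a cell, compute its value and test whether it is a singleton. For fixed $d$, this takes a number of operations polynomial in $\ell$ and $\log\frac2{1-\rho}$.

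\begin{algorithm}[h]
\DontPrintSemicolon
\Input{$A$, $Q$, $q$ and the vertices of $\xin$, satisfying Assumption~\ref{convex}.}
\Output{$\nuopt$, with a rank and a vertex that attain it.}
$\mathcal C\leftarrow$ the cells of level $0$ of all the vertices\;
\For{$\ell=0,1,2,\dots$}{
$\beta\leftarrow\max_{C\in\mathcal C}\val(C)$\;
remove from $\mathcal C$ the cells with $\val(C)<\beta-\eps_\ell$\;
\If{all the cells of $\mathcal C$ are singletons}{\Return $\beta$, with the rank and the vertex of a cell of value $\beta$}
replace each cell of $\mathcal C$ by its children\;
}
\caption{Exact solution of Problem~\eqref{pb} for a convex objective}\label{alg}
\end{algorithm}

\begin{lemma}\label{cell}
Let $x$ be a vertex with $f(A^{k^*}x)=\nuopt$, and let $C$ be its cell of level $\ell$ containing $k^*$. Then $\val(C)\geq\nuopt-\eps_\ell$.
\end{lemma}
\begin{proof}
Let $k=\min C$ and $v=k^*-k$. Fix $i$ with $s=s_i(k)>0$, and put $s'=s_i(k+v)$, so that $0\leq s-s'<\eta$. By~\eqref{block},
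\[
s\,\norm{A_i^v-\omega_i^v\Idd}\leq3(s^2-s'^2)/s\leq6\eta .
\]
If $i>m$, then $\omega_i^v=1$ because $v$ is even. If $i\leq m$, then $|1-\omega_i^v|\leq2\pi/M_i$ and $s\leq M_i\eta$. In both cases $s\norm{\Idd-A_i^v}\leq13\eta$. Hence $\norm{(\Idd-A_i^v)^2A_i^kx_i}\leq169\eta^2$, which also holds if $s=0$. Let $u_n=f(A^nx)$. By convexity of $f$,
\[
\Delta_v^2u_k\geq\nabla f(A^{k+v}x)^\intercal(\Idd-A^v)^2A^kx\geq-\eps_\ell .
\]
We conclude with Lemma~\ref{mirror}.
\end{proof}

To count the cells that survive, we let the linear term vary. Fix $A$, $\xin$ and $Q$. Let $\mathcal Q=q_0+[-\sigma,\sigma]^d$, $\sigma>0$, be a cube of vectors $q$ satisfying Assumption~\ref{convex}. Let $\gamma\in(0,1)$ and $\Lambda=10d/(\sigma\gamma)$. For most $q$, the nearly optimal points are close to each other, and closer still in their small components.

\begin{lemma}\label{growth}
There is a set $\mathcal B\subset\mathcal Q$ of volume at most $\gamma\operatorname{vol}(\mathcal Q)$ such that the following holds for all $q\in\mathcal Q\setminus\mathcal B$, $i\leq p$, $t\in\nn$ and $\eps>0$. If $y,y'\in\rea$ satisfy $f(y),f(y')\geq\nuopt-\eps$ and $\norm{y_i},\norm{y'_i}\leq4^{-t}$, then
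\[
\norm{y_i-y_i'}\leq(t+1)2^{-t}\sqrt{8d\Lambda\eps}.
\]
\end{lemma}
\begin{proof}
Fix $i$, $t$ and a real coordinate vector $\mathbf e$ of $E_i$. Put $\Lambda_t=\Lambda(t+1)^24^{-t}$ and
\[
h(q)=\sup\{y^\intercal Qy+q^\intercal y:\ y\in\rea,\ \norm{y_i}\leq4^{-t}\}\qquad(q\in\rr^d).
\]
The set in the supremum is bounded, and it is non-empty because trajectories tend to $0$. Call $q$ \emph{bad} if, for some $\tau>0$,
\begin{equation}\label{bad}
h(q+\tau\mathbf e)+h(q-\tau\mathbf e)-2h(q)>\Lambda_t\tau^2 .
\end{equation}
The bad vectors form an open set. On a line parallel to $\mathbf e$, the function $h$ is convex with slopes in $[-4^{-t},4^{-t}]$. Its second derivative is thus a positive measure $\xi$ of mass at most $2\cdot4^{-t}$. The left side of~\eqref{bad} is at most $\tau\,\xi(I)$, where $I$ is the open interval of centre $q$ and radius $\tau$.

The Hardy--Littlewood inequality~\cite[Theorem~7.4]{rudin} says that the points which are the centre of an interval $I$ with $\xi(I)>\alpha|I|$ form a set of length at most $3\xi(\rr)/\alpha$. Taking $\alpha=\Lambda_t/2$, the bad points of the line have length at most $12/(\Lambda(t+1)^2)$. By Fubini's theorem, they fill a fraction at most $6/(\sigma\Lambda(t+1)^2)$ of $\mathcal Q$. Let $\mathcal B$ be the union of the bad sets in $\mathcal Q$ over all $t$ and all $d$ coordinate vectors. It fills a fraction at most $\pi^2d/(\sigma\Lambda)\leq\gamma$.

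Let $q\notin\mathcal B$ and let $y,y'$ be as in the statement. We have $h(q)\leq\nuopt$, $h(q+\tau\mathbf e)\geq f(y)+\tau\mathbf e^\intercal y$ and $h(q-\tau\mathbf e)\geq f(y')-\tau\mathbf e^\intercal y'$. So $\mathbf e^\intercal(y-y')\leq2\eps/\tau+\Lambda_t\tau$ for all $\tau>0$. Optimizing $\tau$ and exchanging $y$ and $y'$ gives $|\mathbf e^\intercal(y-y')|\leq\sqrt{8\Lambda_t\eps}$. It remains to sum the squares over the coordinates of $E_i$.
\end{proof}

\begin{theorem}\label{generic}
Suppose that Assumption~\ref{convex} holds and that $\nuopt>0$. Put
\[
L=\left\lceil\log_2\frac{26\sqrt d}{(1-\rho)\sqrt{\nuopt}}\right\rceil .
\]
\begin{enumerate}
\item Algorithm~\ref{alg} stops at a level $\ell\leq L$. It returns $\nuopt$ and an optimal rank and vertex.
\item If moreover $q\in\mathcal Q\setminus\mathcal B$, it evaluates at most
\[
C_d\,V\,(\sigma\gamma)^{-(m+1)/2}\,L^{m+2}
\]
cells, where $C_d$ depends only on $d$. For fixed $d$, each cell costs $L^{O(1)}$ operations.
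\end{enumerate}
\end{theorem}
\begin{proof}
\emph{1.} As $\nuopt>0$ and $f$ is convex, there are a rank $k^*$ and a vertex $x^*$ with $f(A^{k^*}x^*)=\nuopt$. We always have $\beta\leq\nuopt$. By Lemma~\ref{cell}, the cell of $x^*$ containing $k^*$ is never removed, and $\beta\geq\nuopt-\eps_\ell$. When the algorithm stops, this cell is $\{k^*\}$, so $\beta=\nuopt$. We also see that every cell that survives level $\ell$ satisfies
\begin{equation}\label{survive}
\val(C)\geq\nuopt-2\eps_\ell .
\end{equation}

At level $L$ we have $\eta\leq(1-\rho)\sqrt{\nuopt/d}/26$, hence $2\eps_L\leq\nuopt/2$. Let $C$ be a surviving cell of a vertex $x$, and let $k=\min C$. By~\eqref{survive}, $\norm{A^kx}\geq\nuopt/2$. So $s_i(k)^2\geq\nuopt/(2d)$ for some $i$. For every $k'>k$,
\[
s_i(k)-s_i(k')\geq s_i(k)(1-\sqrt{r_i})\geq s_i(k)(1-\rho)/4\geq\eta .
\]
Thus $n_i(k')<n_i(k)$ and $C=\{k\}$. The algorithm therefore stops.

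\emph{2.} Fix a vertex $x$ and a level $\ell\leq L$. Put
\[
G=\{k\in\nn: f(A^kx)\geq\nuopt-2\eps_\ell\},\qquad \Gamma=104\,d\sqrt\Lambda\,(\ell+1).
\]
By~\eqref{survive}, each surviving cell of $x$ meets $G$. Let $k\leq k+v$ be in $G$ and fix $i$. Write $y=A^kx$, $y'=A^{k+v}x$, $s=s_i(k)$ and $s'=s_i(k+v)\leq s$. Suppose $s\geq\eta$. Then $2^{-t-1}<s\leq2^{-t}$ for some $0\leq t\leq\ell$. Lemma~\ref{growth} with $\eps=2\eps_\ell=338d\eta^2$ gives
\begin{equation}\label{close}
\norm{y_i-y'_i}\leq52\,d\sqrt\Lambda\,(t+1)2^{-t}\eta\leq\Gamma s\eta .
\end{equation}

We first count the windows. By~\eqref{close}, $s-s'\leq(s^2-s'^2)/s\leq\Gamma\eta$. So $n_i(k)-n_i(k+v)\leq\Gamma+1$. This is also true if $s<\eta$, since both terms are then zero. As the $n_i$ are monotone, $G$ meets at most $1+d(\Gamma+1)$ windows.

Now let $k$ and $k+v$ lie in the same window, and let $i\leq m$. If $n_i=0$ on this window, then $M_i=1$. Otherwise $s\geq n_i\eta\geq M_i\eta/2$, and~\eqref{block} and~\eqref{close} give
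\[
|1-\omega_i^v|\,s^2\leq\norm{y_i-y_i'}+3\big(\norm{y_i}-\norm{y_i'}\big)\leq4\Gamma s\eta .
\]
Hence $\dist(v\theta_i,\zz)\leq|1-\omega_i^v|/4\leq2\Gamma/M_i$. In both cases, $\lfloor M_i\{k\theta_i\}\rfloor$ takes at most $4\Gamma+2$ values on the part of $G$ in the window.

So at most $2(1+d(\Gamma+1))(4\Gamma+2)^m$ cells of $x$ survive level $\ell$. This is $O_d\big((\sigma\gamma)^{-(m+1)/2}L^{m+1}\big)$. Every evaluated cell has level $0$ or is a child of a survivor. Summing over the vertices and the levels gives the bound. The cost of a cell was bounded above, and $\log_2\frac2{1-\rho}\leq L$.
\end{proof}

Only the running time depends on $q$ being outside $\mathcal B$. The answer is exact for every $q$. If $\nuopt=0$, the two infinite cells of each vertex have value at least $-d\eta^2\geq\beta-\eps_\ell$ and are never removed. The algorithm then runs forever, so it never returns a wrong answer.

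\subsection{Affine systems}\label{affine}
We use the same translation as~\cite{adje}. Let $\tilde b=(\Idd-A)^{-1}b$. The vectors $y_k=x_k-\tilde b$ satisfy $y_{k+1}=Ay_k$ with $y_0\in\xin-\tilde b$, and
\[
f(\tilde b+y)=f(\tilde b)+y^\intercal Qy+(q+2Q\tilde b)^\intercal y .
\]
The matrices $A$ and $Q$ are unchanged, and a cube of linear terms is only translated. All the results therefore hold for $b\neq0$, applied to $f-f(\tilde b)$. In particular, the set $S$ of Theorem~\ref{universal} does not depend on $b$, and its error is at most $\eps(\sup_\rea f-\inf_\rea f)$.

\section{Examples}\label{examples}
\paragraph{A late peak.}
Let $r=2^{-1/n}$, $A=\operatorname{diag}(r,r^2)$, $\xin=\{(1,1)\}$ and $f(x)=(x_1-x_2)^2$. Then $\nu_k=(r^k-r^{2k})^2$, whose only maximizer is $k=n$. Every stopping rank is at least $n$. So a method that inspects all the ranks up to a stopping rank solves at least $n+1$ programs, whatever bound it uses. Here $m=0$, and Theorem~\ref{exact} reduces any stopping rank to a number of programs bounded independently of $n$.

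\paragraph{A damped oscillator.}
The example of~\cite{adje} is the Euler scheme for $\ddot x+\dot x+x=0$. With a step $h\in(0,1)$, it reads
\[
A_h=\begin{pmatrix}1&h\\-h&1-h\end{pmatrix},\qquad \xin=[-1,1]^2,\qquad f(x)=x_1^2 .
\]
We have $m=1$ and $\rho^2=1-h+h^2$, and the eigenvectors do not depend on $h$. The stopping rank of~\cite{adje} is $\mathbf K^{\rm diag}_\nu(0)=\lfloor\ln(1/2)/\ln\rho\rfloor+1$, which is equivalent to $(2\ln2)/h$ as $h\to0$. Theorem~\ref{exact} finds the exact peak from $O(h^{-1/2})$ ranks. Theorem~\ref{universal} finds it within a factor $1-\eps$ from $O(1/\eps)$ ranks, uniformly in $h$. Finally, add to $f$ a linear term from a fixed square in eigenbasis coordinates. By symmetry of $\xin$, the peak remains at least $1$. For each small $h$ and for $99\%$ of these terms, Algorithm~\ref{alg} finds the exact peak from $O(\log^3(1/h))$ evaluations.

\section{Conclusion and future works}\label{conclusion}
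The number of quadratic programs needed for Problem~\eqref{pb} is of smaller order than the stopping rank. It is sublinear in that rank for every instance, polylogarithmic in $1/(1-\rho)$ for most convex instances, and bounded independently of $\rho$ for a prescribed accuracy. In the three cases, the exponent is governed by the number $m$ of oscillating modes.

These gains are asymptotic. We have not optimized the constants, which are large, and we have not implemented the methods. We do not know whether the exponent $m/(m+1)$ of Theorem~\ref{exact} is optimal. Theorem~\ref{generic} relies on the optimum being attained at a vertex, and we leave its extension to concave objectives open. Bounding the bit complexity of the exact methods by a polynomial would also require an efficient exact comparison of terms of very high rank.

\end{document}
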